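# Lattice Polyhedra and Submodular Functions on Subdirect Products

Claude

*Autonomous unpublished manuscript*

**Abstract** Fujishige and Peis reduced distributive lattice polyhedra to submodular flows and raised the question of how a general lattice should be accessed. We consider an arbitrary finite lattice, given by the order relation between its $N$ irreducible elements, and a submodular function given only by its values. We show that the function can be minimized with $N^{O(\log s)}$ evaluations and arithmetic operations, where $s$ is the largest size of a subdirectly irreducible quotient of the lattice. Distributive lattices are the case $s=2$. The bound is strongly polynomial on every finitely generated variety of lattices. In particular, it is so on all sublattices of $K^n$ for a fixed finite lattice $K$, although a submodular function on such a sublattice need not extend to $K^n$. With a further polynomial factor, we find integral primal and dual optima for lattice polyhedra with integral data, under the hypotheses of the Gröflin–Hoffman integrality theorem. The algorithms use the ellipsoid method.

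## 1 Introduction

Many min-max theorems of combinatorial optimization state that a linear program

$$\max\{\gamma^Tu \mid Au\le f\}$$

and its dual have integral optimal solutions. The usual reason is that the system is *totally dual integral (TDI)*: for every integral $\gamma$, the dual has an integral optimum whenever it has an optimum. Since $A$ typically has exponentially many rows, such a theorem does not tell us how to find the solutions. We study this problem for the lattice polyhedra of Hoffman and Schwartz [13] and Gröflin and Hoffman [10], whose rows are indexed by an arbitrary lattice.

### 1.1 Lattice polyhedra

All lattices in this paper are finite. A function $f$ on a lattice $L$ is *submodular* if $f(x)+f(y)\ge f(x\wedge y)+f(x\vee y)$ for all $x,y\in L$.

**Definition 1 ([10])** Let $f$ be submodular on $L$, and let $A$ have rows $\chi(x)\in\{-1,0,1\}^E$ for $x\in L$. Suppose that

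- (C1) along every chain of $L$, the nonzero entries of each column are consecutive and of one sign;
- (C2) $\chi(x)+\chi(y)\le\chi(x\wedge y)+\chi(x\vee y)$ for all $x,y\in L$.

For bounds $\underline u,\overline u\in\mathbb R^E$, the set $\mathbb P(A,f)=\{u\mid Au\le f,\ \underline u\le u\le\overline u\}$ is a *lattice polyhedron*. It has *modular characteristic* if (C2) always holds with equality.

The covering version, with a supermodular right-hand side, is obtained by negating $A$ and $f$.

**Theorem 1 ([10])** *If the characteristic is modular or $\underline u\ge0$, then the system defining $\mathbb P(A,f)$ is TDI.*

There are greedy algorithms for special $\{0,1\}$-lattice polyhedra [4, 5], and a primal-dual algorithm for the $\{0,1\}$ covering case [18]. They rely on oracles that search the lattice for a suitable row. For distributive lattices and modular characteristic, Schrijver [20] gave a reduction to the submodular flows of Edmonds and Giles [3]. Fujishige and Peis [8] built the digraph for this reduction from one arbitrary maximal chain. They also pointed out that an algorithm for general lattice polyhedra first requires a suitable way to access the lattice.

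We use only an oracle that returns $f(x)$ and $\chi(x)$ for a given $x$. Under the hypothesis of Theorem 1, the slack $f(x)-\chi(x)^Tu$ is submodular in $x$ whenever $u\ge\underline u$. Conversely, for $A=0$ and $\underline u\le\overline u$, the polyhedron is nonempty exactly when $\min f\ge0$. So the central problem is to minimize a submodular function on $L$ from its values.

On distributive lattices this takes strongly polynomial time [11, 14, 21]. Work on other lattices has concentrated on direct products. Krokhin and Larose [16] treated powers of the pentagon and of other lattices built by Mal'tsev products. Kuivinen [17] and Fujishige et al. [7] treated products of diamonds. The closest result is due to Mizutani [19], who gave a strongly polynomial algorithm for direct products of modular lattices and left general lattices open. Thapper and Živný [22] allow arbitrary lattices, but need $f$ as an explicit sum of terms of bounded arity.

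The lattices behind lattice polyhedra need not be direct products. Already submodular flows live on ring families, that is, on sublattices of $\{0,1\}^n$. A submodular function on a ring family can be extended to the whole cube by a penalty term. For non-modular factors a submodular extension may not exist at all (Observation 1), so this route from products to sublattices is closed.

***Our contribution.*** Let $|L|\ge2$, and let $J$ and $M$ be the sets of join- and meet-irreducible elements of $L$. The *table* of $L$ is the relation $\le$ between $J$ and $M$. It determines $L$, and it plays the role that Birkhoff's poset plays for a distributive lattice. Put $N=|J|+|M|$, and let $s=s(L)$ be the largest size of a subdirectly irreducible quotient of $L$. The lattice itself can have exponentially many elements even for $s=2$.

**Theorem 2** *Let $L$ be given by its table, and let $f:L\to\mathbb Q$ be submodular and given by a value oracle. A minimizer of $f$ can be found with $N^{O(\log s)}$ evaluations and arithmetic operations. If $L$ is a modular lattice, then $(Ns)^{O(1)}$ suffice. All numbers that occur have length polynomial in $N$, $s$ and the length of the values of $f$.*

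**Theorem 3** *Let $\mathbb P(A,f)$ be a lattice polyhedron with modular characteristic or with $\underline u\ge0$. Let $L$ be given by its table, and $f$ and $\chi$ by value oracles. Suppose that $f,\underline u,\overline u,\gamma$ are integral, with entries of absolute value at most a given $B\ge2$. In time $N^{O(\log s)}(|E|+\log B)^{O(1)}$ one can either determine that $\mathbb P(A,f)$ is empty, or find integral optimal solutions of $\max\{\gamma^Tu\mid u\in\mathbb P(A,f)\}$ and of its dual. The rows of $A$ used by the dual solution form a chain.*

The finite members of the *variety generated by* a lattice $K$ are the quotients of sublattices of powers $K^n$. By Jónsson's lemma [15] they satisfy $s(L)\le|K|$. Hence both algorithms are polynomial on every finitely generated variety. Distributive lattices form the smallest nontrivial one. If $s$ is only polynomially bounded in $N$, the running time is quasi-polynomial.

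The main step is a reduction governed, as in [8], by an arbitrary maximal chain. On a sublattice of a product, it suffices to minimize over intervals whose varying coordinates all change in one step of that chain (Section 3). Section 4 turns this into Theorem 2, and Section 5 proves Theorem 3.

Our algorithms are not combinatorial in the sense sought in [8]. We also leave open whether $(Ns)^{O(1)}$ operations suffice for all lattices.

## 2 Preliminaries and Definitions

***Covers and irreducible elements.*** We write $0$ and $1$ for the least and greatest elements of a lattice, and $[c,d]$ for an interval. A *cover* $c\lessdot d$ is a two-element interval. A join-irreducible element $j$ has a unique lower cover $j_*$, and a meet-irreducible element $m$ has a unique upper cover $m^*$.

An element $x$ is determined by $J(x)=\{j\in J\mid j\le x\}$, and also by $M(x)=\{m\in M\mid x\le m\}$. The table converts either set into the other. Since $J(x\wedge y)=J(x)\cap J(y)$ and $M(x\vee y)=M(x)\cap M(y)$, the lattice operations take polynomial time.

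***Subdirect products.*** A *subdirect product* of lattices $L_v$ $(v\in V)$ is a sublattice $L\subseteq\prod_vL_v$ that projects onto each factor. A nontrivial lattice is *subdirectly irreducible* if, in every such representation, some projection is injective. Every lattice is a subdirect product of subdirectly irreducible quotients [1].

For $a\in L_v$, let $\iota_v(a)$ and $\kappa_v(a)$ be the least and the greatest element of $L$ with $v$-coordinate $a$. For $x\in L$ we have

$$\iota_v(a)\le x\iff a\le x_v,\qquad x\le\kappa_v(a)\iff x_v\le a.$$

Thus $\iota_v$ preserves joins and $\kappa_v$ preserves meets. A vector $x$ of the product lies in $L$ if and only if $\iota_v(x_v)\le x$ for all $v$, and then $x=\bigvee_v\iota_v(x_v)$.

A subdirect product is given to an algorithm by its factors and the elements $\iota_v(a)$. From these one computes the following in polynomial time.

- The element $\kappa_v(a)$ is the join of all $\iota_w(b)$ with $v$-coordinate at most $a$.
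- The upper covers of $c$ are the minimal elements of the form $c\vee\iota_v(a)\ne c$. This gives a maximal chain.
- The irreducible elements are among the $\iota_v(a)$ and $\kappa_v(a)$. This gives the table.
- An interval $[c,d]$ is a subdirect product of the intervals $[c_v,d_v]$, with least elements $c\vee\iota_v(a)$.

The *support* of $[c,d]$ is $\operatorname{supp}[c,d]=\{v\mid c_v\ne d_v\}$.

**Observation 1** *A submodular function on a subdirect product need not extend to a real-valued submodular function on the direct product.*

*Proof* Let $N_5$ be the pentagon, with $0<a<c<1$ and $0<b<1$. Consider the sublattice $L=\{00,bb,11\}\cup\{a,c\}^2$ of $N_5^2$. For a submodular $g$ on $N_5^2$, add the inequalities for the pairs $\{0b,aa\}$, $\{a1,cc\}$ and $\{c1,bb\}$. This gives

$$g(aa)+g(cc)+g(bb)\ge g(00)+g(ac)+g(11).$$

The element $ac$ is both join- and meet-irreducible in $L$, so its indicator function is submodular on $L$. This function violates the inequality. ∎

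***Monotone submodular functions.*** We use two standard facts and their order duals.

- (F1) If $g$ is submodular, then $g^\uparrow(x)=\min_{y\ge x}g(y)$ is nondecreasing and submodular.
- (F2) If $g$ is nondecreasing and submodular and $\varphi$ preserves joins, then $g\circ\varphi$ is nondecreasing and submodular.

For (F1), take the meet and join of two minimizers. For (F2), use $\varphi(x\wedge y)\le\varphi(x)\wedge\varphi(y)$.

***The ellipsoid method.*** We use the method in essentially the form given by Mizutani [19, Lemma 3.6].

**Lemma 1** *Let $Q\subseteq[0,1]^D$ be given by $D^{O(1)}$ linear inequalities with data in $\{-1,0,1\}$. Suppose a procedure returns a vector $\psi(\mu)\in\mathbb Q^D$ for each rational $\mu\in Q$. With $D^{O(1)}$ arithmetic operations and calls, made at points of encoding length $D^{O(1)}$, one can ensure that every $\xi\in Q\cap\{0,1\}^D$ satisfies $\psi(\mu)^T\xi\ge\psi(\mu)^T\mu$ for some called point $\mu$.*

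*Proof* Emptiness of a polyhedron of given facet complexity can be decided in oracle-polynomial time from a strong separation oracle [11, Theorem 6.4.1]. Run this algorithm with a complexity bound large enough for every single point of $\{0,1\}^D$.

Answer a query $\mu\notin Q$ with a violated inequality of $Q$. For $\mu\in Q$, call the procedure, and stop if $\psi(\mu)=0$. Otherwise answer with an integer vector that has the same sign as $\psi(\mu)$ on all vectors $\xi-\mu$ with $\xi\in\{0,1\}^D$. Frank and Tardos [6] compute such a vector, with length and operation count polynomial in $D$ and the length of $\mu$.

These answers are valid for the empty polyhedron, so a run that is not stopped reports emptiness in polynomial time. If some $\xi$ violated the conclusion, the same answers would be valid for the polyhedron $\{\xi\}$, a contradiction. ∎

## 3 Reduction along a maximal chain

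In this section $L$ is a nontrivial subdirect product of $n$ lattices $L_v$ $(v\in V)$, each of size at most $s$, and $f$ is submodular on $L$.

**Theorem 4** *Let $0=e^0\lessdot e^1\lessdot\dots\lessdot e^r=1$ be any maximal chain of $L$. A minimizer of $f$ can be found with $(ns)^{O(1)}$ arithmetic operations and $(ns)^{O(1)}$ minimizations of $f$ over intervals. The support of each of these intervals is contained in $\operatorname{supp}[e^{i-1},e^i]$ for some $i$.*

If every step of the chain changes only one coordinate, these intervals have at most $s$ elements, and Theorem 4 is already polynomial in $n$ and $s$. This applies, for instance, to the lattice of order-preserving maps from a poset into any lattice.

As in [19], we answer each query of the ellipsoid method with a chain and a linear lower bound on $f$. The chain of [19] is defined by slopes with respect to the modular rank function, in the manner of a Harder–Narasimhan filtration [12]. A general lattice has no such function, so we use all monotone submodular functions at once. We must also keep the chain inside $L$, where coordinates cannot always be raised one at a time.

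### 3.1 Random elements of one lattice

Let $X$ be a random element of a lattice $K$, and let $p\in\mathbb R$. A *rank function* on $K$ is a nondecreasing submodular function $\rho$ with $\rho(0)=0$. A *corank function* is a nonincreasing submodular function $\eta$ with $\eta(1)=0$. We call $X$

- *$p$-high* in $K$ if $\mathbb E\rho(X)\ge p\,\rho(1)$ for every rank function $\rho$;
- *$p$-low* in $K$ if $\mathbb E\eta(X)\ge(1-p)\,\eta(0)$ for every corank function $\eta$.

Being $p$-low means being $(1-p)$-high in the dual lattice. We omit $p$ when it is fixed.

Let $g$ be submodular. If $X$ is high and $0$ minimizes $g$, then applying the definition to $g^\uparrow-g(0)$ gives

$$\mathbb Eg(X)\ge(1-p)g(0)+p\,g(1). \tag{1}$$

Dually, (1) holds if $X$ is low and $1$ minimizes $g$.

**Lemma 2**

*(a) Let $\varphi:K\to K'$ preserve joins, $0$ and $1$. If $X$ is high in $K$ and $Y\ge\varphi(X)$, then $Y$ is high in $K'$.*

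*(b) If $X\wedge a$ is high in $[0,a]$ and $X\vee a$ is high in $[a,1]$, then $X$ is high in $K$.*

*Proof* (a) If $\rho$ is a rank function on $K'$, then $\rho\circ\varphi$ is one on $K$ by (F2), and $\rho(Y)\ge\rho(\varphi(X))$.

(b) Take expectations in $\rho(X)\ge\rho(X\wedge a)+\big(\rho(X\vee a)-\rho(a)\big)$. The right side has expectation at least $p\rho(a)+p(\rho(1)-\rho(a))$. ∎

The next lemma replaces modularity.

**Lemma 3** *If $X$ is not high in $K$, then there is $b<1$ such that $X\vee b$ is low in $[b,1]$.*

*Proof* We use induction on $|K|$, for all $p$ simultaneously, so the dual statement is also available for smaller lattices.

If $X\vee a$ is not high in $[a,1]$ for some $a>0$, apply induction to that interval. So assume that $X\vee a$ is high in $[a,1]$ for all $a>0$. By Lemma 2(b), there is then no $a>0$ for which $X\wedge a$ is high in $[0,a]$. The dual statement shows that $X\wedge c$ is low in $[0,c]$ for every $c<1$.

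We claim that $X$ is low in $K$, so that $b=0$ works. Otherwise there are a rank function $\rho$ and a corank function $\eta$ with

$$\rho(1)=\eta(0)=1,\qquad \mathbb E\rho(X)<p,\qquad \mathbb E\eta(X)<1-p.$$

The function $g=\rho+\eta$ satisfies $g(0)=g(1)=1>\mathbb Eg(X)$. Hence a minimizer $c$ of $g$ satisfies $0<c<1$. Applying (1) in $[0,c]$ and in $[c,1]$, we obtain

$$\begin{aligned}\mathbb Eg(X)&\ge\mathbb Eg(X\wedge c)+\mathbb Eg(X\vee c)-g(c)\\&\ge(1-p)g(0)+p\,g(c)+(1-p)g(c)+p\,g(1)-g(c)=1,\end{aligned}$$

a contradiction. ∎

Call $a\in K$ *$p$-good* if $X\wedge a$ is $p$-high in $[0,a]$.

**Lemma 4** *There is a greatest good element $U$. For every $c>U$ there is $b$ with $U\le b<c$ such that $b\vee(X\wedge c)$ is low in $[b,c]$.*

*Proof* The element $0$ is good. Let $a$ and $a'$ be good, and put $Y=X\wedge(a\vee a')$. Then $Y\wedge a=X\wedge a$ is high in $[0,a]$. Also $Y\vee a\ge a\vee(X\wedge a')$ is high in $[a,a\vee a']$, by Lemma 2(a) with $\varphi(t)=a\vee t$ on $[0,a']$. By Lemma 2(b), $a\vee a'$ is good. Hence $U$ exists.

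If $c>U$, then $c$ is not good. By Lemma 2(b), $U\vee(X\wedge c)$ is not high in $[U,c]$. Now apply Lemma 3 to this interval. ∎

### 3.2 Construction of the chain

Let $L_{vw}$ be the projection of $L$ onto the coordinates $v,w$. A pair $(a,b)$ lies in $L_{vw}$ exactly when $\iota_v(a)\vee\iota_w(b)$ projects to it.

Let $Q$ be the polytope of families $\mu=(\mu_v,\mu_{vw})$ of probability distributions on the sets $L_v$ and $L_{vw}$, such that $\mu_{vw}$ has marginals $\mu_v$ and $\mu_w$. This is the basic relaxation used in [22]. Each $x\in L$ gives a $\{0,1\}$-point $\xi(x)\in Q$ consisting of point masses. For $\mu\in Q$, let $X_v$ denote a random element with distribution $\mu_v$. We do not assume that $\mu$ comes from a distribution on $L$.

**Lemma 5** *Given a rational $\mu\in Q$, one can compute in polynomial time a chain $0=z^0\le\dots\le z^m=1$ in $L$ and numbers $1\ge p_1\ge\dots\ge p_m\ge0$ such that the following hold for all $k\ge1$ and $v\in V$.*

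*(i) $X_v\wedge z^k_v$ is $p_k$-high in $[0,z^k_v]$.*

*(ii) For every $c>z^{k-1}_v$ in $L_v$, there is $b$ with $z^{k-1}_v\le b<c$ such that $b\vee(X_v\wedge c)$ is $p_k$-low in $[b,c]$.*

*(iii) $\operatorname{supp}[z^{k-1},z^k]\subseteq\operatorname{supp}[e^{i-1},e^i]$ for some $i$.*

*Proof* For $v\in V$ and $0\ne a\in L_v$, let $\sigma(v,a)$ be the lexicographic minimum of the vector

$$\big(\mathbb E\rho(X_v\wedge a),\ \rho(e^1_v\wedge a),\ \dots,\ \rho(e^r_v\wedge a)\big)$$

over the polytope of rank functions $\rho$ on $[0,a]$ with $\rho(a)=1$. Its entries are indexed by $0,\dots,r$ and lie in $[0,1]$. The minimum is attained at a vertex and is found by $r+1$ linear programs of polynomial size.

Let $\sigma^1>\dots>\sigma^m$ be the distinct vectors obtained, in lexicographic order. Put $z^0=0$ and

$$p_k=\sigma^k_0,\qquad z^k_v=\bigvee\{a\in L_v\setminus\{0\}\mid\sigma(v,a)\ge\sigma^k\}.$$

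The $z^k$ form a chain in the direct product with $z^m=1$, and the $p_k$ are nonincreasing.

To prove (iii), let $i\ge1$ be the least index with $\sigma^k_i>0$. It exists because $\sigma^k_r=1$. If $z^k_v\ne z^{k-1}_v$, then $\sigma(v,a)=\sigma^k$ for some $a$. An optimal $\rho$ then satisfies $\rho(e^{i-1}_v\wedge a)=0<\rho(e^i_v\wedge a)$, so $e^{i-1}_v\ne e^i_v$.

For the other claims, consider

$$\mu^\varepsilon=\frac{\mu+\sum_{i=1}^r\varepsilon^i\xi(e^i)}{\sum_{i=0}^r\varepsilon^i}\in Q,\qquad p_k(\varepsilon)=\frac{\sum_{i=0}^r\sigma^k_i\varepsilon^i}{\sum_{i=0}^r\varepsilon^i}.$$

For all sufficiently small $\varepsilon>0$, the numbers $p_k(\varepsilon)$ are strictly decreasing in $k$. Moreover, since the polytopes have finitely many vertices, an element $a$ with $\sigma(v,a)=\sigma^k$ is $p$-good for $\mu^\varepsilon_v$ exactly when $p\le p_k(\varepsilon)$. By Lemma 4, with respect to $\mu^\varepsilon_v$,

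- $z^k_v$ is the greatest $p_k(\varepsilon)$-good element, and
- $z^{k-1}_v$ is the greatest $p'$-good element for every $p'$ slightly larger than $p_k(\varepsilon)$.

Let $\varepsilon\to0$ and $p'\to p_k$. Being high and being low are closed conditions on the distribution and the parameter. So the first statement gives (i). The second statement and Lemma 4 give (ii), after passing to a subsequence on which $b$ is constant.

It remains to show that $z^k\in L$. Fix $v,w$, and put $a=z^k_v$ and $\varphi(t)=\iota_v(t)_w$. A pair $(Y_v,Y_w)$ with distribution $\mu^\varepsilon_{vw}$ lies in $L_{vw}$, so $Y_w\ge\varphi(Y_v)$. Therefore

$$Y_w\wedge\varphi(a)\ge\varphi(Y_v\wedge a).$$

By Lemma 2(a), $\varphi(a)$ is $p_k(\varepsilon)$-good in $L_w$. Hence $\iota_v(z^k_v)_w\le z^k_w$ for all $v,w$, which means $z^k\in L$. ∎

### 3.3 Construction of the lower bound

A *separable function* is an expression $h(x)=\sum_vh_v(x_v)$. We write $h(\mu)=\sum_v\mathbb Eh_v(X_v)$. This is linear in $\mu$, and $h(\xi(x))=h(x)$.

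**Lemma 6** *In the setting of Lemma 5, one can compute a separable function $\ell$ with*

$$\ell(x)\le f(x)\quad(x\in L),\qquad \ell(\mu)\ge\min_kf(z^k).$$

*This takes $(ns)^{O(1)}$ minimizations of $f$ over subintervals of the intervals $[z^{k-1},z^k]$, and a number of arithmetic operations polynomial in $n$, $s$ and the length of $\mu$.*

*Proof* For $c\le d$ and $x$ in $L$, submodularity gives

$$f(x\wedge d)-f(x\wedge c)\ge f\big(c\vee(x\wedge d)\big)-f(c). \tag{2}$$

Fix $k$, and write $z=z^{k-1}$, $z'=z^k$ and $p=p_k$. Call a separable function $h$ a *certificate* for the pair $c\le d$ if

$$h(x)\le f(x\wedge d)-f(x\wedge c)\quad(x\in L),\qquad h(\mu)\ge p\big(f(d)-f(c)\big).$$

Certificates add along chains. Let $c$ minimize $f$ on $[z,z']$. We construct certificates for $c\le z'$ and for $z\le c$.

*The pair $c\le z'$.* On $[c,z']$ define $g(x)=\min\{f(y)\mid x\le y\le z'\}$. This function is nondecreasing and submodular, with $g(c)=f(c)$ and $g(z')=f(z')$. Number the coordinates $1,\dots,n$, and put

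$$t^0=c,\qquad t^v=t^{v-1}\vee\iota_v(z'_v).$$

Then $t^n=z'$. By (F2),

$$\rho_v(a)=g\big(t^{v-1}\vee\iota_v(a)\big)-g(t^{v-1})$$

is a rank function on $[0,z'_v]$. Let $h(x)=\sum_v\rho_v(x_v\wedge z'_v)$. By Lemma 5(i),

$$h(\mu)\ge p\sum_v\big(g(t^v)-g(t^{v-1})\big)=p\big(f(z')-f(c)\big).$$

Given $x\in L$, put $y^0=c$ and $y^v=y^{v-1}\vee\iota_v(x_v\wedge z'_v)$. Then $y^n=c\vee(x\wedge z')$ and $y^{v-1}\le y^v\wedge t^{v-1}$. Consequently,

$$\rho_v(x_v\wedge z'_v)=g(y^v\vee t^{v-1})-g(t^{v-1})\le g(y^v)-g(y^v\wedge t^{v-1})\le g(y^v)-g(y^{v-1}).$$

Summing gives $h(x)\le f(c\vee(x\wedge z'))-f(c)$. By (2), $h$ is a certificate.

*The pair $z\le c$.* Here we use only that $c$ minimizes $f$ on $[z,c]$. If $c=z$, take $h=0$. Otherwise choose $v$ with $c_v>z_v$. By Lemma 5(ii), there is $b$ with $z_v\le b<c_v$ such that $b\vee(X_v\wedge c_v)$ is low in $[b,c_v]$. One linear program for each candidate finds such a $b$. For $a\in[b,c_v]$ define

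$$\eta(a)=\min\{f(y)\mid z\le y\le c\wedge\kappa_v(a)\}-f(c).$$

By the duals of (F1) and (F2), this is a corank function. Let $d$ attain the minimum for $a=b$. Then $d<c$ and $\eta(b)=f(d)-f(c)$. Put

$$h(x)=\eta\big(b\vee(x_v\wedge c_v)\big)-\eta(b).$$

The choice of $b$ gives $h(\mu)\ge-p\,\eta(b)=p(f(c)-f(d))$.

For $x\in L$, the element $y=d\vee(x\wedge c)$ lies in $[z,c]$ and satisfies $y_v\le b\vee(x_v\wedge c_v)$. Hence $h(x)\le f(y)-f(d)$. By (2), $h$ is a certificate for $d\le c$.

Since $d$ minimizes $f$ on $[z,d]$, we can repeat the construction with $d$ in place of $c$. We reach $z$ after at most $ns$ rounds.

Finally, let $\ell$ be $f(0)$ plus the sum of all the certificates, over all $k$. The upper bounds telescope to $\ell(x)\le f(x)$. With $p_0=1$ and $p_{m+1}=0$, the lower bounds give

$$\ell(\mu)\ge f(0)+\sum_{k=1}^mp_k\big(f(z^k)-f(z^{k-1})\big)=\sum_{k=0}^m(p_k-p_{k+1})f(z^k).$$

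The last expression is a convex combination of the values $f(z^k)$. ∎

*Proof of Theorem 4* Apply Lemma 1 to $Q$, taking for $\psi(\mu)$ the coefficient vector of $\ell$. Let $x^*$ minimize $f$. For one of the called points $\mu$,

$$f(x^*)\ge\ell(x^*)\ge\ell(\mu)\ge\min_kf(z^k).$$

So the best element on all the computed chains is a minimizer. The claim about supports is Lemma 5(iii). The linear programs in Lemmas 5 and 6 have size $(ns)^{O(1)}$ and contain no values of $f$, so the bound on the number of operations is independent of $f$. ∎

## 4 Submodular functions on arbitrary lattices

One step of a maximal chain may change many coordinates, even all of them. We now choose a representation in which these sets of coordinates can be controlled.

### 4.1 Ordered representations

For a poset $(P,\preceq)$, write ${\downarrow}w=\{v\mid v\preceq w\}$ and ${\uparrow}w=\{v\mid w\preceq v\}$. An *ideal* is a subset closed downwards, and a *filter* is a subset closed upwards.

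**Definition 2** An *ordered representation* on $P$, with parameter $s$, is a subdirect product $L\subseteq\prod_{v\in P}L_v$ such that

- (O1) $|L_v|\le s$ and $|{\uparrow}v|\le s$ for all $v$;
- (O2) if $v\preceq w$, then $x_v$ determines $x_w$ for $x\in L$;
- (O3) the support of every cover equals ${\downarrow}w$ for some $w$.

The following construction is Wille's subdirect decomposition by arrow relations (see [9]). We include the verification.

**Lemma 7** *From the table of $L$ one can compute, in time $(Ns(L))^{O(1)}$, an ordered representation with parameter $s(L)$ and $|P|\le N$. If $L$ is modular, then $P$ is an antichain.*

*Proof* Form a digraph on the disjoint union of $J$ and $M$. It has an arc $j\to m$ if $m$ is maximal subject to $j\not\le m$, and an arc $m\to j$ if $j$ is minimal subject to $j\not\le m$. Elements of $L$ that are maximal or minimal in this sense are always irreducible, so the arcs can be read from the table. For $v\in J$, let $J_v\subseteq J$ and $M_v\subseteq M$ consist of the vertices reachable from $v$, including $v$.

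We have $j\not\le x$ exactly when $x\le m$ for some arc $j\to m$. So $M(x)\cap M_v$ determines $J(x)\cap J_v$, and the converse holds by duality. Equality of these traces is therefore compatible with both meets and joins. Let $L_v$ be the quotient of $L$ by this congruence.

Put $v\preceq w$ if $w\in J_v$, and let $P$ contain one element from each equivalence class of this quasi-order. The sets $J_v$ $(v\in P)$ cover $J$, so we obtain a subdirect representation. It satisfies (O2), since $v\preceq w$ implies $J_w\subseteq J_v$.

For (O1), choose a homomorphism $\pi$ onto a subdirectly irreducible quotient with $\pi(v)\ne\pi(v_*)$. Whenever $\pi(j)\ne\pi(j_*)$, we have

$$j\le x\iff\pi(j)\le\pi(x), \tag{3}$$

because $j\not\le x$ implies $j\wedge x\le j_*$. If also $j\to m$, then $j\le m^*$ and $j\not\le m$, so $\pi(m)\ne\pi(m^*)$. The dual argument applies to arcs $m\to j$. Thus (3) holds for all $j\in J_v$, and $L_v$ is a quotient of $\pi(L)$. Distinct elements of $J_v$ have distinct traces, so $|{\uparrow}v|\le|J_v|\le|L_v|\le s(L)$.

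For (O3), let $c\lessdot d$, and choose $j$ minimal with $j\le d$ and $j\not\le c$. Then $j\in J$, $c\vee j_*=c$ and $c\vee j=d$. If $j\in J_v$, then $c_v\ne d_v$. If $j\notin J_v$, then $j$ and $j_*$ have the same trace, and hence so do $c$ and $d$. The support is therefore ${\downarrow}w$, where $w\in P$ is equivalent to $j$.

Each $L_v$ is generated from the images of $J_v$ by joins, and $\iota_v(a)$ is the join of the trace of $a$. This gives the time bound.

A finite subdirectly irreducible modular lattice is simple [1]. So if $L$ is modular, the kernels of all the projections are maximal congruences. If $v\prec w$, the two kernels are equal by (O2). But the cover $v_*\lessdot v$ changes coordinate $v$ and not coordinate $w$, a contradiction. ∎

Ordered representations are inherited in two ways, both computable in polynomial time.

*Intervals.* An interval whose support lies in an ideal $I$ has an ordered representation on $I$. Indeed, its other coordinates are constant, and its covers are covers of $L$.

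*Projections.* The projection of $L$ onto a filter $F$ has an ordered representation on $F$. To check (O3), lift a cover of the projection to a comparable pair in $L$, and take a maximal chain between the two. One step projects onto the given cover. Its support ${\downarrow}w$ meets $F$, so $w\in F$, and the projected support is $F\cap{\downarrow}w$.

### 4.2 The recursion

Fix $s\ge2$. The procedures below make their recursive choices from the poset alone. Write $T(P)$ for a bound on the number of operations and evaluations used on any ordered representation on $P$. We take $T(\emptyset)=1$, and an empty maximum is $1$.

**Lemma 8** *For every filter $F$ of a nonempty poset $P$, minimization can be carried out with*

$$T(P)\le(|P|s)^{O(1)}\;T(F)\;\max_{w\notin F}T({\downarrow}w). \tag{4}$$

*Proof* We first minimize over fibers, as Krokhin and Larose [16] do for Mal'tsev products. On the projection of $L$ onto $F$, define

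$$\bar f(y)=\min\{f(x)\mid x\in L,\ x|_F=y\}.$$

This function is submodular, because the projection preserves meets and joins. We minimize it at cost $T(F)$.

Each evaluation of $\bar f$ is a minimization over the interval $[\bigvee_{v\in F}\iota_v(y_v),\bigwedge_{v\in F}\kappa_v(y_v)]$, whose support lies in the ideal $P\setminus F$. By Theorem 4 and (O3), this reduces to $(|P|s)^{O(1)}$ minimizations over intervals, each with support in some ${\downarrow}w$ with $w\notin F$. ∎

For an antichain, take $F=\emptyset$ and enumerate on single coordinates. This gives

$$T(P)\le(|P|s)^{O(1)}\qquad\text{if $P$ is an antichain.} \tag{5}$$

**Lemma 9** *If $|P|=n\ge1$, minimization can be carried out with $T(P)\le(ns)^{O(1+\log n)}$.*

*Proof* Take the filter $F=\{w\mid|{\downarrow}w|>n/2\}$, and let $\bar L$ be the projection of $L$ onto $F$.

Shearer's inequality [2] states the following. If every coordinate of a finite set $R$ of tuples belongs to at least $k$ of the index sets $A_1,\dots,A_n$, then $|R|^k\le\prod_i|R_i|$, where $R_i$ is the projection of $R$ onto $A_i$.

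Apply it to $\bar L$ and the $n$ sets $F\cap{\uparrow}v$. Each coordinate in $F$ belongs to more than $n/2$ of them. By (O1) and (O2), each of the projections has at most $s$ elements. Hence $|\bar L|\le s^2$.

We can therefore list $\bar L$ by taking joins of its generators, and replace $T(F)$ in (4) by $(ns)^{O(1)}$. The remaining posets ${\downarrow}w$ have at most $n/2$ elements, and the lemma follows by induction. ∎

This bound is quasi-polynomial. To obtain an exponent that depends only on $s$, we choose filters that reduce the size and the height of $P$ together.

*Proof of Theorem 2* Compute the representation of Lemma 7, and put $n=|P|$. For modular $L$, apply (5). If $n<s^4$, Lemma 9 gives the bound $s^{O(1+\log n)}\le N^{O(\log s)}$.

Now let $n\ge s^4$, and put

$$\lambda=\lfloor n^{1/s}\rfloor,\qquad\Lambda=\max\{\lambda,s^4\}.$$

Then $n^{1/(2s)}\le\Lambda\le n$. For a subposet $R$ of $P$ and $v\in R$, let $d_R(v)$ be the largest number of steps in an increasing chain of $R$ that starts at $v$. Define the weight

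$$\Omega(R)=\sum_{v\in R}\lambda^{d_R(v)}.$$

It is monotone under inclusion and satisfies $\Omega(R)\ge|R|$. By (O1), $d_P(v)<s$, so $\Omega(P)\le n^2$.

*Small weight.* Suppose $\Omega(R)<\Lambda$. Then either $|R|<s^4$, or $\Omega(R)<\lambda$ and $R$ is an antichain. By Lemma 9 and (5),

$$T(R)\le\Lambda^{O(\log s)}. \tag{6}$$

*Splitting.* For any nonempty $R$, take ideals within $R$ and use the filter

$$F=\{w\in R\mid\Omega({\downarrow}w)\ge\sqrt{\Omega(R)}\}.$$

We have $d_F=d_R$ on $F$, and $d_{{\downarrow}w}(v)+d_R(w)\le d_R(v)$ for $v\preceq w$. With (O1), this gives

$$\sqrt{\Omega(R)}\;\Omega(F)\le\sum_{w\in F}\lambda^{d_R(w)}\sum_{v\in{\downarrow}w}\lambda^{d_{{\downarrow}w}(v)}\le\sum_{v\in R}|{\uparrow}v|\,\lambda^{d_R(v)}\le s\,\Omega(R).$$

So all posets on the right side of (4) have weight at most $s\sqrt{\Omega(R)}$.

*The total cost.* After $i$ levels of splitting, all weights are at most $\Omega_i=s^2n^{2/2^i}$. Let $k$ be the least integer with $n^{2/2^k}<\sqrt\Lambda$. Then $k\ge1$ and $\Omega_k<\Lambda$, so (6) applies after $k$ levels. For $i<k$ we have $n^{2/2^i}\ge\sqrt\Lambda\ge s^2$, and hence $\Omega_i\le n^{4/2^i}$.

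The minimality of $k$ gives $\Lambda^{2^k}\le n^8$. Together with $\Lambda\ge n^{1/(2s)}$, this implies $2^k\le16s$. Each use of (4) multiplies two recursive costs. Thus, for an absolute constant $C$,

$$T(P)\le\Big(\prod_{i<k}\Omega_i^{\,C2^i}\Big)\Lambda^{C2^k\log s}\le n^{4Ck}\,n^{8C\log s}=n^{O(\log s)}.$$

The algorithm need not know $s(L)$ in advance, since it can use $\max_v|L_v|\le s(L)$ as its parameter.

Every function in the recursion takes only values of $f$. The coefficients of each lower bound $\ell$ are signed sums of $(Ns)^{O(1)}$ such values. Together with Lemma 1, this bounds the lengths of all numbers. ∎

## 5 Optimization over lattice polyhedra

*Proof of Theorem 3* To separate a point $u$, first check the bounds $\underline u\le u\le\overline u$. If they hold, minimize the submodular function $f(x)-\chi(x)^Tu$ by Theorem 2. By the equivalence of separation and optimization [11, Sections 6.4 and 6.5], we either detect emptiness or find an optimal vertex. This vertex is integral by Theorem 1.

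Suppose the polyhedron is nonempty. The dual program is

$$\min\{f^Ty+\overline u^T\alpha-\underline u^T\beta\mid A^Ty+\alpha-\beta=\gamma,\ \ y,\alpha,\beta\ge0\}. \tag{7}$$

We force the support of $y$ onto a chain by the standard device of a strictly submodular perturbation. Put $q(x)=N^2-|J(x)|^2$. We have $J(x\wedge x')=J(x)\cap J(x')$ and $J(x\vee x')\supseteq J(x)\cup J(x')$. By strict convexity of the square,

$$q(x)+q(x')>q(x\wedge x')+q(x\vee x')$$

whenever $x$ and $x'$ are incomparable.

Let $D=|E|!$. By Cramer's rule, a vertex of the feasible region of (7) has at most $|E|$ nonzero entries. They are at most $DB$ and have a common denominator at most $D$. Distinct objective values at vertices therefore differ by at least $D^{-2}$. Replace $f$ by $f+\varepsilon q$, where

$$\varepsilon=(2N^2|E|D^3B)^{-1}.$$

This raises the value of each vertex by at most $D^{-2}/2$. So every optimal vertex of the perturbed dual is optimal for (7).

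The perturbed primal is feasible because $q\ge0$, and it can be separated as before. By [11, Lemma 6.5.15], we can compute in oracle-polynomial time an optimal solution of the perturbed dual that uses only polynomially many of the inequalities returned by the oracle. Let $\mathcal C$ be the support of its part $y$.

We claim that $\mathcal C$ is a chain. Suppose that $x,x'\in\mathcal C$ are incomparable, and put

$$\Delta=\chi(x\wedge x')+\chi(x\vee x')-\chi(x)-\chi(x')\ge0.$$

Move a small weight $t>0$ from each of $x,x'$ to each of $x\wedge x',x\vee x'$, and increase $\beta$ by $t\Delta$. The solution remains feasible. By hypothesis $\underline u^T\Delta\ge0$, so the perturbed objective strictly decreases, a contradiction.

Now restrict the perturbed dual to the rows in $\mathcal C$, and compute an optimal vertex of this explicit program. It is an optimal vertex of the full perturbed dual, and hence optimal for (7).

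It remains to see that this vertex is integral. Write $\mathcal C=\{x^1<\dots<x^r\}$. By (C1), each nonzero column of the restricted matrix equals $+1$ or $-1$ on a range of rows $i,\dots,j$, and $0$ elsewhere. Represent it by the arc $(i-1,j)$ or $(j,i-1)$, respectively, on the vertex set $\{0,\dots,r\}$. Then $\chi(x^k)$ is the signed cut vector of $\{0,\dots,k-1\}$. This is the construction of a digraph from a chain used in [8], except that the chain now depends on the instance and on $\gamma$. The resulting matrix is a network matrix and thus totally unimodular. Since $\gamma$ is integral, so is the computed vertex. ∎

## References

1. G. Birkhoff. *Lattice Theory*, third edition. American Mathematical Society, 1967.
2. F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43:23–37, 1986.
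3. J. Edmonds and R. Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1:185–204, 1977.
4. U. Faigle and B. Peis. Two-phase greedy algorithms for some classes of combinatorial linear programs. In *Proceedings of SODA 2008*, pages 161–166, 2008.
5. A. Frank. Increasing the rooted-connectivity of a digraph by one. *Mathematical Programming*, 84:565–576, 1999.
6. A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.
7. S. Fujishige, T. Király, K. Makino, K. Takazawa, and S. Tanigawa. Minimizing submodular functions on diamonds via generalized fractional matroid matchings. *Journal of Combinatorial Theory, Series B*, 157:294–345, 2022.
8. S. Fujishige and B. Peis. Lattice polyhedra and submodular flows. *Japan Journal of Industrial and Applied Mathematics*, 29:441–451, 2012.
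9. B. Ganter and R. Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.
10. H. Gröflin and A. J. Hoffman. Lattice polyhedra II: Generalization, constructions and examples. *Annals of Discrete Mathematics*, 15:189–203, 1982.
11. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
12. G. Harder and M. S. Narasimhan. On the cohomology groups of moduli spaces of vector bundles on curves. *Mathematische Annalen*, 212:215–248, 1975.
13. A. J. Hoffman and D. E. Schwartz. On lattice polyhedra. In *Proceedings of the Fifth Hungarian Combinatorial Colloquium*, pages 593–598, 1978.
14. S. Iwata, L. Fleischer, and S. Fujishige. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *Journal of the ACM*, 48:761–777, 2001.
15. B. Jónsson. Algebras whose congruence lattices are distributive. *Mathematica Scandinavica*, 21:110–121, 1967.
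16. A. Krokhin and B. Larose. Maximizing supermodular functions on product lattices, with application to maximum constraint satisfaction. *SIAM Journal on Discrete Mathematics*, 22:312–328, 2008.
17. F. Kuivinen. On the complexity of submodular function minimisation on diamonds. *Discrete Optimization*, 8:459–477, 2011.
18. S. T. McCormick and B. Peis. A primal-dual algorithm for weighted abstract cut packing. In *Proceedings of IPCO 2011*, Lecture Notes in Computer Science 6655, pages 324–335, 2011.
19. R. Mizutani. A polynomial time algorithm for minimizing submodular functions on modular lattices. arXiv:2612.47210, 2026.
20. A. Schrijver. Total dual integrality from directed graphs, crossing families, and sub- and supermodular functions. In *Progress in Combinatorial Optimization*, pages 315–362. Academic Press, 1984.
21. A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80:346–355, 2000.
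22. J. Thapper and S. Živný. The power of linear programming for valued CSPs. In *Proceedings of FOCS 2012*, pages 669–678, 2012.
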